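# On the optimal use of ranked samples in evolutionary computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much one ranked generation reveals about the optimum is a basic question in evolutionary computation. On the sphere function, averaging the $\mu$ best of $\lambda$ uniform samples in a ball of radius $r$ gives a regret of order $\lambda^{-1}$. Its constant is exponential in the dimension $d$ when the optimum lies at distance $\epsilon r$ from the center. From the same ranked samples we obtain a regret $O(r^2d(1+\epsilon^2d)\lambda^{-4})$ for $\lambda\ge Cd$, with universal constants and without knowing $\epsilon$. This is minimax optimal for $\epsilon\ge d^{-1/2}$. For general objectives of smoothness $\alpha$, we give a weighted average of the best samples that chooses $\mu$ automatically and has regret $O(\lambda^{-4(\alpha-1)/(2d+\alpha-2)})$. We prove that no rank-based method has a better rate, whatever its sampling.

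## 1 Introduction

Evolution strategies usually recombine their $\mu$ best samples with equal weights, or with weights fixed in advance for each rank [1]. Meunier, Chevaleyre, Rapin, Royer and Teytaud [8] analyzed one generation on $f(x)=\|x-y\|^2$, with uniform sampling in the ball of radius $r$ and $\|y\|=\epsilon r$. For $\mu=\lfloor c\lambda\rfloor$ and $0<c<(1-\epsilon)^d$, they found the regret
$$\frac{d\,r^2c^{2/d-1}}{(d+2)\lambda}+o(1/\lambda).$$
This choice requires a bound on $\epsilon$, and the constant grows at least like $(1-\epsilon)^{2-d}$. Meunier, Legheraba, Chevaleyre and Teytaud [9] then treated functions that are quadratic up to a remainder $O(\|x-y\|^\alpha)$. They proved the rate $\lambda^{-2(\alpha-1)/(d+2(\alpha-2))}$ and left its optimality open. We know of no better rank-based guarantee for that class.

The sphere has also been studied through the geometry of rankings. Counting the possible rankings gives lower bounds [3], and a squared error of order $\lambda^{-4}$ was observed numerically in permutation quantization [10]. Bodini [2, Lemmas 4.2 and 4.4] shows that the set of centers compatible with a random ranking has diameter $O(\lambda^{-2})$, with constants depending on $d$. The exponent $4$ on the sphere in fixed dimension should therefore be regarded as known. Fitting a surrogate to ranks is an established practical idea [7, 11].

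In this paper we determine the minimax regret in two settings. On the sphere, we find its joint dependence on $\lambda$, $d$ and $\epsilon$, for populations as small as a multiple of $d$. On the class of [9] and on smoother classes, we find the exact exponent, which is strictly better than that of [9]. We also show that the rate of [9] cannot be improved with fixed nonnegative weights.

## 2 Theory

We study a single generation. A *rank-based method* chooses $\lambda$ points of $\mathbb R^d$ at once, possibly at random. It is told their ranking under $f$, but not their values, and returns a point $\hat x$. All our objectives have minimum $0$, so the regret is $\mathbb E f(\hat x)$. The upper bounds use the uniform sampling of [8, 9], while the lower bounds allow any sampling.

### 2.1 Outline

Section 2.2 fixes notations and gives a counting lemma. Section 2.3 treats the sphere (Theorem 2), and Section 2.4 treats general objectives (Theorem 6). Section 2.5 proves the matching lower bounds (Theorem 10).

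### 2.2 Notations

We write $\mathcal B(x,t)$ for the closed Euclidean ball. The samples $X_1,\dots,X_\lambda$ are independent and uniform in $\mathcal B(0,r)$. Sorted by increasing $f$, with ties broken by index, they become $X_{(1)},\dots,X_{(\lambda)}$. The letters $c,C$ denote positive constants that may change from line to line.

For a sum $Z$ of independent Bernoulli variables, we use the Chernoff bounds $\mathbb P(Z\le \mathbb EZ/2)\le e^{-\mathbb EZ/8}$ and $\mathbb P(Z\ge2\mathbb EZ)\le e^{-\mathbb EZ/3}$.

Both upper bounds exploit pairs of samples with almost equal values. We find such pairs by a birthday argument, as does [2].

**Lemma 1.** *Consider $n\ge2$ i.i.d. points. Let $(S_k)_{k\le B}$ and $(S'_k)_{k\le B}$ each be a family of disjoint sets of probability at least $\beta$, where $n\beta\le1$. Put $\Lambda=Bn^2\beta^2$. With probability at least $1-2e^{-\Lambda/384}$, there are at least $\Lambda/96$ indices $k$ such that $S_k$ contains one of the first $\lfloor n/2\rfloor$ points and $S'_k$ contains one of the others.*

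*Proof.* Reveal the first $\lfloor n/2\rfloor\ge n/3$ points in turn. While fewer than $B/2$ sets $S_k$ are occupied, each point occupies a new one with probability at least $B\beta/2$. By comparison with a binomial variable, at least $k_0=nB\beta/12$ sets become occupied, except with probability $e^{-k_0/4}\le e^{-\Lambda/48}$.

Now reveal the other points. While fewer than $k_0/2$ of the corresponding sets $S'_k$ are occupied, each point occupies a new one with probability at least $k_0\beta/2$. Hence at least $nk_0\beta/8=\Lambda/96$ of them become occupied, except with probability $e^{-\Lambda/384}$. ∎

### 2.3 When the objective is the sphere function

Let $f(x)=\|x-y\|^2$ and $n=\lfloor\lambda/2\rfloor$. Our recommendation takes its direction from one half of the samples and its norm from the other.

**Direction.** Let $\tilde x$ be the point of smallest norm such that $\|X_i-\tilde x\|\le\|X_j-\tilde x\|$ whenever $i,j\le n$ and $X_i$ is ranked before $X_j$. After squaring, these constraints are linear in $\tilde x$. They are satisfied by $y$, so $\|\tilde x\|\le\|y\|$. Put $\tilde u=\tilde x/\|\tilde x\|$, or any fixed unit vector if $\tilde x=0$.

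**Norm.** Consider Kendall's rank correlation
$$U(x)=\binom n2^{-1}\sum_{n<i<j\le2n}\operatorname{sgn}(\|X_i\|-\|X_j\|)\operatorname{sgn}(\|X_i-x\|-\|X_j-x\|).$$
By rotation invariance, $\mathbb EU(x)=M(\|x\|)$ for a known function $M$. The number $U(y)$ can be computed from the samples and their ranking. Set
$$\hat M=M(\|\tilde x\|)+U(y)-U(\tilde x).$$
Let $\hat s\in[0,r]$ minimize $|M(\hat s)-\hat M|$, and return $\hat x=\hat s\,\tilde u$.

**Theorem 2.** *There is a universal constant $C$ such that, for all $d\ge4$, $\lambda\ge Cd$, $r>0$, $\epsilon\in[0,1]$ and $\|y\|\le\epsilon r$,*
$$\mathbb E f(\hat x)\le C\,\frac{r^2d\,(1+\epsilon^2d)}{\lambda^4}.$$

All constants in this section are universal. We rescale so that $r^2=d$, and write $y=se_1$ with $s=\|y\|$. Put $\sigma=1+s\le2\sqrt d$. The ranking is less informative along $e_1$ than across it, so we measure errors in the norm
$$\|v\|_*=\max\big(|v_1|/\sigma,\ \|v-v_1e_1\|\big),\qquad v_1=\langle v,e_1\rangle .$$

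For a sample $X$ and any unit vector $e_2\perp e_1$, define
$$\xi_i=\langle X,e_i\rangle,\quad \zeta=d-\|X\|^2,\quad J=\zeta+|\xi_1|+|\xi_2|,\quad T=f(X)=d+s^2-\zeta-2s\xi_1 .$$
Let $\Theta_t$ be the set of unit vectors $\theta$ with $y+\sqrt t\,\theta\in\mathcal B(0,r)$. The density $\psi(t)$ of $T$ is proportional to $t^{d/2-1}|\Theta_t|$. Given $T=t$, the point $X$ is uniform on $y+\sqrt t\,\Theta_t$.

**Lemma 3.**

*(a) We have $\mathbb EJ^2\le C$ and $\psi\le C/\sigma$. For every interval $I$ and every $k\ge0$, $\mathbb P(T\in I,\,J\ge k)\le Ce^{-k/4}|I|/\sigma$.*

*(b) If $\|v\|_*=1$ and $\psi(t)>0$, then given $T=t$ the variable $\langle X,v\rangle$ has density at most $C/(\sigma\psi(t))$.*

*(c) $M$ is continuous, and $M(u)-M(u')\ge c\,\frac{u'-u}{(1+u)(1+u')}$ for $0\le u<u'$.*

*Proof.* Integrating out $d-2$ coordinates shows that $(\zeta,\xi_1,\xi_2)$ has density
$$\varpi(\zeta,\xi)=\frac{d-2}{4\pi d}\Big(1-\frac wd\Big)^{(d-4)/2},\qquad w=\zeta+\xi_1^2+\xi_2^2,$$
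on $\{\zeta\ge0,\ w\le d\}$. The power is at most $e^{2-w/2}$, and $w\ge J-1/2$. Hence $\varpi\le Ce^{-J/2}$. Also $\varpi\ge c$ on $[0,1]\times[-1,1]^2$.

Given $T=t$, the pair $\xi$ has density $\varpi(\zeta_t,\xi)/\psi(t)$, where $\zeta_t=d+s^2-t-2s\xi_1$. This holds for every $t$ with $\psi(t)>0$, by the formula for the two-dimensional marginal of a sphere. Moreover,
$$\int e^{-(|\zeta_t|+|\xi_1|)/4}\,d\xi_1\le\min(8,4/s)\le12/\sigma. \tag{1}$$
Part (a) follows, since $e^{-J/2}\le e^{-k/4}e^{-J/4}$ when $J\ge k$.

For (b), choose $e_2$ so that $v=v_1e_1+v_2e_2$. If $|v_2|=1$, replace the variable $\xi_2$ by $\langle X,v\rangle$ and integrate over $\xi_1$ using (1). Otherwise $|v_1|=\sigma$. In that case replace $\xi_1$ by $\langle X,v\rangle$, with Jacobian $1/\sigma$, and integrate over $\xi_2$.

For (c), take two independent samples and put $A=\zeta'-\zeta$ and $D=2(\xi_1-\xi_1')$. Since $(A,D)$ and $(A,-D)$ have the same law,
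$$M(u)=\mathbb E[\operatorname{sgn}A\,\operatorname{sgn}(A-uD)]=\mathbb P(|A|>u|D|).$$
The pair $(A,D)$ has a density, which is at least $c$ on the disc of radius $1/2$. So $M$ is continuous and
$$M(u)-M(u')\ge c(\arctan u'-\arctan u)\ge c\int_u^{u'}(1+x)^{-2}dx. \qquad ∎$$

We next show that a near tie gives information in every direction.

**Lemma 4.** *There are universal constants $a,p_0,g_0>0$ and a set $G$ of diameter at most $C\sigma$, with $\mathbb P(T\in G)=1/2$, such that the following holds. Let $t<t'\le t+g_0$ belong to $G$, and let $X,X'$ be independent samples conditioned on the values $t,t'$. Then $\mathbb P(\langle X'-X,v\rangle\ge a)\ge p_0$ whenever $\|v\|_*=1$.*

*Proof.* Since $|T-d-s^2|\le2\sigma J$, some interval of length $C_1\sigma$ contains $T$ with probability at least $7/8$. Remove from it the points where $\psi<1/(8C_1\sigma)$, which costs probability at most $1/8$. Remove also the points $t<d/4$, which costs at most $2^{-d}$. Let $G$ be a subset of the rest with probability $1/2$.

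Take $g_0\le1$. By convexity of the ball, $\Theta_{t'}\subset\Theta_t$. By Lemma 3(a) and $t\ge d/4$,
$$\frac{|\Theta_{t'}|}{|\Theta_t|}=\frac{\psi(t')}{\psi(t)}\Big(\frac t{t'}\Big)^{d/2-1}\ge c .$$
Write $X=y+\sqrt t\,\theta$ and $X^\circ=y+\sqrt{t'}\,\theta$. Conditionally on $\theta\in\Theta_{t'}$, the points $X^\circ$ and $X'$ are i.i.d. Then $\langle X'-X^\circ,v\rangle$ is symmetric, and its density is at most $C$ by Lemma 3(b). For a small universal $a$, it exceeds $2a$ with probability at least $1/4$.

Finally $\|v\|\le2\sigma$, so $|\langle X^\circ-X,v\rangle|\le2\sigma g_0/\sqrt d\le4g_0$. It suffices to take $g_0\le a/4$. ∎

We can now control the first step of the method. Put $\omega=\|\tilde x-y\|_*/\sigma$.

**Lemma 5.** *If $n\ge Cd$, then $\mathbb E\omega^2\le Cd^2/n^4$ and $\mathbb P(\sigma\omega>1/4)\le Ce^{-cn}$.*

*Proof.* Let $N$ be an integer with $C_0d\le N\le n/1536$, where $C_0$ is a large constant. Put $B=\lfloor n^2/(1536N)\rfloor\ge n$. Cut $G$ into $2B$ consecutive pieces of probability $1/(4B)$. At least $B$ of them have diameter at most
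$$g=\operatorname{diam}(G)/B\le C\sigma N/n^2,$$
and $g\le g_0$ because $n\ge Cd$.

Apply Lemma 1 to $B$ such pieces, with $S_k=S'_k$. Here $\Lambda\ge96N$. Except with probability $2e^{-N/4}$, the first $n$ samples contain $N$ disjoint pairs whose values lie in $G$ and differ by at most $g$.

Condition on all the values and select such pairs. Let $Y_k$ be the worse point of the $k$-th pair minus the better one. The $Y_k$ are independent and satisfy Lemma 4. The constraints defining $\tilde x$ give
$$2\langle Y_k,\tilde x-y\rangle\le g\quad\text{for all }k. \tag{2}$$

Let $\mathcal E$ be the event that some $v$ with $\|v\|_*=1$ has $\langle Y_k,v\rangle<a$ for all $k$. We bound its probability by the double sampling argument of [4]. Let $Y'_k$ be independent copies of the $Y_k$. On $\mathcal E$, with conditional probability at least $1/2$, the half-space $\{\langle\cdot,v\rangle\ge a\}$ contains at least $p_0N/2$ of the $Y'_k$ and none of the $Y_k$.

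By the Sauer–Shelah lemma, half-spaces cut out at most $(2eN/(d+1))^{d+1}$ subsets of these $2N$ points. Swap each $Y_k$ with $Y_k'$ independently with probability $1/2$, which preserves the law. A given subset of size at least $p_0N/2$ ends up entirely among the copies with probability at most $2^{-p_0N/2}$. For $C_0$ large, we get
$$\mathbb P(\mathcal E)\le2\Big(\frac{2eN}{d+1}\Big)^{d+1}2^{-p_0N/2}\le e^{-cN}.$$

Outside $\mathcal E$, (2) gives $\|\tilde x-y\|_*\le g/(2a)$. Hence
$$\mathbb P(\omega>CN/n^2)\le3e^{-cN}.$$
The choice $N=\lfloor n/1536\rfloor$ proves the second claim. Since $\omega\le2\sqrt d$ always, summing over $N$ gives $\mathbb E\omega^2\le Cd^2/n^4+Cde^{-cn}\le Cd^2/n^4$. ∎

Lemma 5 allows an error $\sigma$ times larger along $e_1$ than across it. The second step removes this loss.

*Proof of Theorem 2.* Condition on the first $n$ samples and assume $\sigma\omega\le1/4$. Choose $e_2$ so that $\tilde x-y=\delta=\delta_1e_1+\delta_2e_2$. Then $|\delta_1|\le\sigma^2\omega$ and $|\delta_2|\le\sigma\omega$.

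We first check that
$$s\|\tilde u-e_1\|\le8\sigma\omega. \tag{3}$$
We may assume $s>0$. If $|\delta_1|\le s/2$, the angle between $\tilde u$ and $e_1$ is at most $2|\delta_2|/s$, which suffices. Otherwise $s/2<\sigma^2\omega\le\sigma/4$. This forces $\sigma<2$, and the left side of (3) is at most $2s\le8\sigma\omega$.

Next, $\hat M-M(s)$ is the U-statistic $U(y)-U(\tilde x)$ minus its mean. Its kernel $\Phi(X,X')$ is bounded by $2$. Write $\Delta$ for differences between $X$ and $X'$. The kernel vanishes unless $|\Delta T|\le2|\langle\Delta X,\delta\rangle|$. Since $2s|\Delta\xi_1|\le|\Delta T|+|\Delta\zeta|$, we have
$$2|\langle\Delta X,\delta\rangle|\le2\sigma\omega\big(\sigma|\Delta\xi_1|+|\Delta\xi_2|\big)\le2\sigma\omega(J+J')+\sigma\omega|\Delta T| .$$
So $\Phi\ne0$ implies $|\Delta T|\le6\sigma\omega\max(J,J')$. By Lemma 3(a),
$$\mathbb P(\Phi\neq0\mid X)\le C\omega J+\sum_{k\ge1}\mathbb P\big(|\Delta T|\le6\sigma\omega k,\ J'\ge k-1\mid X\big)\le C\omega(1+J).$$
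Hoeffding's variance formula for U-statistics [5] now gives
$$\mathbb E(\hat M-M(s))^2\le\frac4n\,\mathbb E\big[\mathbb E(\Phi\mid X)^2\big]+\frac{2\,\mathbb E\Phi^2}{n(n-1)}\le C\Big(\frac{\omega^2}n+\frac\omega{n^2}\Big).$$

The number $M(\hat s)$ is the projection of $\hat M$ on an interval containing $M(s)$. By Lemma 3(c), it follows that $|\hat s-s|\le C\sigma\sqrt d\,|\hat M-M(s)|$.

We have $\|\hat x-y\|\le|\hat s-s|+s\|\tilde u-e_1\|$, and $f(\hat x)\le4d$ always. Removing the conditioning with Lemma 5, we obtain
$$\mathbb Ef(\hat x)\le C\sigma^2d\Big(\frac{d^2}{n^5}+\frac d{n^4}\Big)+C\frac{\sigma^2d^2}{n^4}+Cde^{-cn}\le C\frac{\sigma^2d^2}{\lambda^4}.$$
To conclude, use $\sigma^2\le2(1+\epsilon^2d)$ and multiply by $r^2/d$ to undo the scaling. ∎

### 2.4 Convergence when the objective is not a sphere

Fix integers $d,m\ge2$ and parameters $\alpha\in(2,\infty]$, $L\ge2$ and $\epsilon\in(0,1)$. Consider polynomials of degree at most $m$ of the form
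$$P(x)=(x-y)^TH(x-y)+\text{terms of degree}\ge3\text{ in }x-y,$$
where $\|y\|\le\epsilon r$, $H\succeq I/L$, and all coefficients in $x-y$ are bounded by $L$. The class $\mathcal F$ consists of the Borel functions $f\ge0$ for which some such $P$ satisfies
$$|f(x)-P(x)|\le L\|x-y\|^\alpha\quad\text{and}\quad f(x)\ge\|x-y\|^2/L\qquad\text{on }\mathcal B(0,r).$$
For $\alpha=\infty$, the first condition means $f=P$.

For suitable $L$ and $\epsilon$, every function satisfying Assumption 1 of [9] lies in $\mathcal F$ with $m=2$. A $C^k$ function, $k\ge3$, with a unique, interior, nondegenerate minimum $0$ lies in $\mathcal F$ with $\alpha=k$ and $m=k-1$. From now on, constants may depend on $d,m,\alpha,L,\epsilon,r$.

**The method.** Let $K_\mu$ be the convex hull of the $\mu$ best samples, and put $\tau_\mu=r^2\mu^{-2}(\mu/\lambda)^{2/d}$. A polynomial $Q$ of degree at most $m$ is *$\mu$-admissible* if, with $A=\nabla^2Q(X_{(1)})$:

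- (A1) $\operatorname{tr}A=1$, and $\tfrac12A\preceq\nabla^2Q\preceq2A$ on $K_\mu$;
- (A2) $Q(X_{(i)})\le Q(X_{(j)})+\tau_\mu$ for all $i<j\le\mu$.

Let $\hat\mu\le\lambda$ be the largest $\mu$ for which an admissible polynomial exists; $\mu=1$ always qualifies. Choose measurably a $\hat\mu$-admissible $\hat Q$ and a minimizer $\hat x$ of $\hat Q$ on $K_{\hat\mu}$.

Thus $\hat x$ is a weighted average of the $\hat\mu$ best samples, and the method does not use $\alpha$, $L$, $H$ or $\epsilon$. The constraints are convex in $Q$, and for $m=2$ they form a semidefinite program. Since $\tau_\mu$ decreases with $\mu$, the polynomial $\hat Q$ is $\mu$-admissible for every $\mu\le\hat\mu$. Keeping the largest acceptable scale is in the spirit of Lepski's method [6].

**Theorem 6.** *Let $\nu_\alpha=\dfrac{4(\alpha-1)}{2d+\alpha-2}$, with $\nu_\infty=4$. For all $\lambda\ge1$,*
$$\sup_{f\in\mathcal F}\mathbb Ef(\hat x)\le C\lambda^{-\nu_\alpha}.$$

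We have $f(x)\le C\|x-y\|^2$ on $\mathcal B(0,r)$, so we may assume that $\lambda$ is large. In the proof, we fix
$$\mu=\lfloor c_*\lambda^\gamma\rfloor,\qquad\gamma=\frac{\alpha-2}{2d+\alpha-2}\quad(\gamma=1\text{ if }\alpha=\infty),$$
where $c_*$ is a small constant. We use the coordinates $z=H^{1/2}(x-y)/h$. Here $h$ is chosen so that $\{\|z\|\le4\}$ has $\mu/(2\lambda)$ times the volume of $\mathcal B(0,r)$. Then $h\asymp(\mu/\lambda)^{1/d}$ and $\tau_\mu\asymp h^2/\mu^2$.

Put $p(z)=P(x)/h^2$ and $\varphi(z)=f(x)/h^2$. By quadratic growth, there is a constant $R\ge10$ such that $\varphi\ge100$ at all points of $\mathcal B(0,r)$ with $\|z\|>R$.

The quadratic part of $p$ is $\|z\|^2$, and its higher coefficients are $O(h)$. Moreover $h\le Cc_*^{1/d}$, and $h^{\alpha-2}\mu^2\le Cc_*^2$ if $\alpha<\infty$. None of these constants depends on $c_*$. So for $c_*$ small, the set $\{\|z\|\le R\}$ lies in the sampling ball, and on this set
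$$|p-\|z\|^2|\le\tfrac1{10},\quad\|\nabla p-2z\|\le\tfrac1{10},\quad\tfrac32I\preceq\nabla^2p\preceq3I,\quad|\varphi-p|\le\frac{Cc_*^2}{\mu^2}\le\frac1{2\mu^2}. \tag{4}$$

**Lemma 7.** *For $c_*$ small enough, the following hold except with probability $Ce^{-c\mu}$:*

1. *every sample with $\|z\|\le3$ is among the $\mu$ best;*
2. *$K_\mu$ contains the cube $\{\|z\|_\infty\le d^{-1/2}\}$;*
3. *$\hat\mu\ge\mu$.*

*Proof.* Consider the $2^d$ regions $\{\|z\|\le3,\ \pm z_a>d^{-1/2}\text{ for all }a\}$, one for each choice of signs. By Chernoff's bounds, except with probability $Ce^{-c\mu}$, each region contains a sample, at most $\mu$ samples have $\|z\|\le4$, and at least $\mu$ have $\|z\|\le8$.

By (4), $|\varphi-\|z\|^2|\le1$ for $\|z\|\le R$. A sample with $\|z\|\le3$ can thus be preceded only by samples with $\|z\|\le4$, which proves 1. In the same way, the $\mu$ best samples all have $\|z\|\le9$.

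Each open orthant based at a point of the cube contains one of the $\mu$ best samples. No hyperplane can separate that point from $K_\mu$, which proves 2.

For 3, consider $P/\operatorname{tr}\nabla^2P(X_{(1)})$. By (4) it satisfies (A1), and it satisfies (A2) with tolerance $Cc_*^2h^2/\mu^2$. This tolerance is at most $\tau_\mu$ for small $c_*$. ∎

We now fix $c_*$ and take $p$ as a coordinate. Let $\kappa=1/(2\sqrt d)$ and $D=[-\kappa,\kappa]^{d-1}$. On $D\times[\frac12,2]$, (4) gives $\frac12\le\partial_dp\le5$, as well as $p(u,\frac12)<1$ and $p(u,2)>3$. So each $(u,t)\in D\times[1,3]$ determines a unique point $Z(u,t)=(u,z_d)$ of this box with $p(Z(u,t))=t$.

The map $Z$ has bounded first derivatives and Jacobian at least $1/5$, and $\|Z\|\le3$. By (4), the set $Z(D\times[1,2])$ contains the fixed box $D\times[1.1,1.2]$.

**Lemma 8.** *Fix $\rho>0$ and let $\mu^{-2}\le g\le\mu^{-1}$. Except with probability $Ce^{-cg\mu^2}$, where $c,C$ also depend on $\rho$, the following holds. For all $u,u'\in D$ and $t\in[1,2]$, there are samples $Z(u_i,t_i)$ and $Z(u_j,t_j)$ with $t_i\in[1,2]$ and*
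$$\|u_i-u\|\le\rho,\qquad\|u_j-u'\|\le\rho,\qquad|t_i-t|\le\rho,\qquad g<t_j-t_i<3g.$$

*Proof.* Partition $D$ into equal cubes and $[1,2]$ into equal intervals, all of diameter at most $\rho$. Fix two cubes $D_1,D_2$ and one interval. For $\lambda$ large, this interval contains $B\ge c/g$ disjoint half-open intervals $I_k$ of length $g$.

The sets $S_k=Z(D_1\times I_k)$ and $S'_k=Z(D_2\times(I_k+2g))$ have probability at least $\beta=cg\mu/\lambda\le1/\lambda$. Lemma 1 applies with $\Lambda\ge cg\mu^2$. A union bound over the cubes and intervals finishes the proof. ∎

An admissible polynomial need not be close to a multiple of $P$, since increasing functions of $P$ give the same ranking. We show instead that it is almost constant along the level sets of $P$, and that this suffices to locate $y$.

**Lemma 9.** *For a suitable constant $\rho$, on the events of Lemmas 7 and 8, every $\mu$-admissible $Q$ satisfies $\|\nabla Q(y)\|\le Chg$ and $\nabla^2Q(y)\succeq cI$.*

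*Proof.* Put $q(z)=Q(x)/h^2$, $b=\nabla q(0)$, $\Gamma=\nabla^2q(0)$ and $\tilde q=q\circ Z$. For $a<d$, define the polynomial
$$W_a=\partial_dp\,\partial_aq-\partial_ap\,\partial_dq,\qquad\text{so that}\qquad\partial_{u_a}\tilde q=(W_a/\partial_dp)\circ Z .$$
Let $w$ be the maximum of $|W_a\circ Z|$ over $D\times[1,2]$ and $a<d$. All norms on polynomials of degree at most $2m-2$ are equivalent, and $Z(D\times[1,2])$ contains a fixed box. Hence the coefficients of $W_a$ are bounded by $Cw$, and $W_a\circ Z$ is $C_1w$-Lipschitz for a constant $C_1$.

*Step 1: $w$ controls $b$ and $\Gamma$.* The linear part of $W_a$ is $2(b_az_d-b_dz_a)$. Its quadratic part is $2\big(z_d(\Gamma z)_a-z_a(\Gamma z)_d\big)$, plus a form with coefficients $O(\|b\|)$. Reading the linear coefficients, and then those of the monomials $z_kz_d$, gives
$$\|b\|\le Cw,\qquad\|\Gamma-\Gamma_{dd}I\|\le Cw. \tag{5}$$
By (A1), $0\preceq\nabla^2Q\preceq2I$ on $K_\mu$, which contains a fixed cube in the coordinates $z$. So the coefficients of $q$ of degree at least $2$ are bounded. With (5), this gives
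$$|\partial_t\tilde q|\le C(1+w)\quad\text{on }D\times[1,3]. \tag{6}$$

*Step 2: $w$ is small.* Let $w$ be attained at the index $a$ and the point $(u^*,t)$. Put $\ell=\min(\kappa,1/(4C_1))$ and $\rho=\ell/(80\sqrt d)$. Choose a segment of length $\ell$ in $D$, parallel to the $a$-th axis, with one end at $u^*$.

On this segment, and for $t'\in[1,2]$ with $|t'-t|\le\rho$, the function $W_a\circ Z$ keeps its sign and has modulus at least $w/2$. We can therefore name the ends $u,u'$ so that
$$\tilde q(u,t')-\tilde q(u',t')\ge\ell w/10\quad\text{for all such }t'.$$
Take the two samples given by Lemma 8. Since $\|\nabla_u\tilde q\|\le2\sqrt d\,w$ on $D\times[1,2]$,
$$\tilde q(u_i,t_i)-\tilde q(u_j,t_i)\ge\ell w/10-4\sqrt d\,w\rho=\ell w/20 .$$

Both samples are among the $\mu$ best. As $t_j-t_i>\mu^{-2}$, (4) shows that sample $i$ is ranked before sample $j$. Then (A2) gives $\tilde q(u_i,t_i)\le\tilde q(u_j,t_j)+Cg$. Using (6), we obtain
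$$\ell w/20\le Cg+C(1+w)g .$$
Since $g\le1/\mu$ and $\lambda$ is large, $w\le Cg$.

*Step 3.* By (5), $\|\nabla Q(y)\|=h\|H^{1/2}b\|\le Chg$. By (A1), $\nabla^2Q(y)=H^{1/2}\Gamma H^{1/2}$ is positive semidefinite with trace at least $1/2$, so $\operatorname{tr}\Gamma\ge c$. By (5), $\Gamma$ is within $C/\mu$ of a multiple of $I$. Hence $\Gamma\succeq cI$ and $\nabla^2Q(y)\succeq cI$. ∎

*Proof of Theorem 6.* On the events of Lemmas 7 and 8, $\hat Q$ is $\mu$-admissible and $y\in K_{\hat\mu}$. By (A1) and Lemma 9, $\nabla^2\hat Q\succeq\frac14\nabla^2\hat Q(y)\succeq cI$ on all of $K_{\hat\mu}$. Since $\hat Q(\hat x)\le\hat Q(y)$, strong convexity gives
$$\|\hat x-y\|\le C\|\nabla\hat Q(y)\|\le Chg.$$
Taking $g=k/\mu^2$, we get $\mathbb P(\|\hat x-y\|>Chk/\mu^2)\le Ce^{-ck}$ for $1\le k\le\mu$. As $\|\hat x-y\|\le2r$ always,
$$\mathbb Ef(\hat x)\le Ch^2\mu^{-4}+Ce^{-c\mu}\le C\lambda^{2(\gamma-1)/d-4\gamma}=C\lambda^{-\nu_\alpha}. \qquad ∎$$

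### 2.5 Using an arbitrary sampling

We now show that changing the sampling or the recommendation cannot improve these rates.

**Theorem 10.** *Let $\lambda\ge d\ge2$. Every rank-based method satisfies:*

*(a) on sphere functions, $\displaystyle\sup_{\|y\|\le\epsilon r}\mathbb E\|\hat x-y\|^2\ge\frac{\epsilon^2r^2d^2}{8e^2\lambda^4}$;*

*(b) $\displaystyle\sup_{f\in\mathcal F}\mathbb Ef(\hat x)\ge c\lambda^{-\nu_\alpha}$.*

*Proof.* We draw $f$ at random and condition on the internal randomness of the method. The points $X_i$ are then fixed, and $\hat x$ depends only on the ranking.

(a) We count rankings, as in [3]. Let $y$ be uniform in $\mathcal B(0,\epsilon r)$. The bisectors of the pairs of points cut $\mathbb R^d$ into at most $\sum_{k\le d}\binom{\lambda^2}k\le(e\lambda^2/d)^d$ open cells, and $\hat x$ is constant on each. For $t=\epsilon rd/(2e\lambda^2)$,
$$\mathbb P(\|\hat x-y\|\le t)\le(e\lambda^2/d)^d\big(t/(\epsilon r)\big)^d\le1/2 .$$
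The regret is therefore at least $t^2/2$.

(b) For $\alpha=\infty$, use (a). Otherwise we use a two-point argument with a random center. Put $h=\lambda^{-2/(2d+\alpha-2)}$ and $\delta=c_0h^{\alpha-1}$, with $c_0$ small. Let $y$ be uniform in $\mathcal B(0,\epsilon r/2)$, and let $y'=y+\delta e_1$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $\mathcal B(0,1/2)$ and supported in $\mathcal B(0,1)$. Define
$$f_0(x)=\|x-y\|^2,\qquad f_1=f_0+\eta,\qquad\eta(x)=\chi\Big(\frac{x-y}h\Big)\big(\|x-y'\|^2-\|x-y\|^2\big).$$
Then $|\eta|\le3\delta h$, and $\eta$ is $C\delta$-Lipschitz.

The difference $f_1(x)-\|x-y'\|^2$ vanishes for $\|x-y'\|<h/4$. Elsewhere, for $c_0$ small, its modulus is at most
$$3\delta\|x-y'\|\le\min\big(\tfrac12\|x-y'\|^2,\ L\|x-y'\|^\alpha\big).$$
Hence $f_0,f_1\in\mathcal F$, and $f_0+f_1\ge\delta^2/4$ everywhere. It remains to show that $f_0$ and $f_1$ give the same ranking with probability at least $1/2$.

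Suppose that they order $X_i$ and $X_j$ differently. Then $X_i\ne X_j$, one of the two points, say $X_i$, lies in $\mathcal B(y,h)$, and
$$|f_0(X_i)-f_0(X_j)|\le|\eta(X_i)-\eta(X_j)|\le\min\big(6\delta h,\ C\delta\|X_i-X_j\|\big).$$
The first bound gives $\|X_j-X_i\|\le3h$. The second places $y$ within $C\delta$ of the bisector of the pair. So for given $(i,j)$, the point $y$ lies in a set of volume at most $C\delta h^{d-1}$.

Call $y$ *sparse* if $\mathcal B(y,4h)$ contains at most $k=C_2\lambda h^d$ of the points, counted with multiplicity. For $C_2$ large, Markov's inequality shows that $y$ is sparse with probability at least $3/4$. If $\mathcal B(X_i,h)$ contains a sparse $y$, then at most $k$ indices $j$ have $\|X_j-X_i\|\le3h$. Therefore, for $c_0$ small,
$$\mathbb P(y\text{ is sparse and the rankings differ})\le C\lambda k\,\delta h^{d-1}\le Cc_0\lambda^2h^{2d+\alpha-2}=Cc_0\le1/4 .$$
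The regret averaged over $y$ and over $f_0,f_1$ is thus at least $\delta^2/16=c\lambda^{-\nu_\alpha}$. ∎

For integer $\alpha$, the derivatives of $\eta$ up to order $\alpha$ are bounded uniformly in $\lambda$. So (b) also holds for functions of bounded $C^\alpha$ norm on the ball. Combining Theorems 2, 6 and 10 gives the following.

**Corollary 11.** *For $d\ge4$, $\lambda\ge Cd$ and $d^{-1/2}\le\epsilon\le1$, the minimax regret of rank-based methods on spheres with $\|y\|\le\epsilon r$ is $\Theta(\epsilon^2r^2d^2\lambda^{-4})$, with universal constants. For $d\ge2$, the minimax regret on $\mathcal F$ is $\Theta(\lambda^{-\nu_\alpha})$. Uniform sampling attains both.*

## 3 Comparison with fixed weights

The gain over [9] cannot be obtained by tuning $\mu$ or the classical recombination weights. The next result shows that their rate is tight for such rules.

**Theorem 12.** *Let $d\ge3$, $m=2$ and $\alpha<\infty$. There is a continuous $f\in\mathcal F$ such that, for all $\lambda$ and all deterministic weights $w_i\ge0$ with sum $1$,*
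$$\mathbb Ef\Big(\sum_iw_iX_{(i)}\Big)\ge c\,\lambda^{-2(\alpha-1)/(d+2(\alpha-2))}.$$
*For $\alpha=3$, this function is real analytic inside the ball.*

*Proof.* Put $y=-ar^{\alpha-1}e_1$ and $o(t)=y+at^{\alpha-1}e_1$ for $t\in[0,r]$. Take $a>0$ small, so that in particular $\|o'\|\le1/2$. The spheres with center $o(t)$ and radius $t$ partition $\mathcal B(0,r)$. Set $f=t^2$ on each of them, and $f(x)=\|x\|^2$ outside the ball.

Since $\big|\|x-y\|-t\big|\le at^{\alpha-1}$, we have $f\in\mathcal F$ with $P=\|x-y\|^2$ for small $a$. For $\alpha=3$, $f$ solves $\|x-y-afe_1\|^2-f=0$. The derivative of the left side in $f$ is at most $-1/2$, so $f$ is analytic by the implicit function theorem.

The map $(t,\theta)\mapsto o(t)+t\theta$ has Jacobian $t^{d-1}(1+\langle o'(t),\theta\rangle)$. Hence $(t/r)^d$ is uniform, and $\theta$ has conditional mean $o'(t)/d$. Given their radii, the samples are independent. Each has total variance at least $t^2/2$ and satisfies $\langle\mathbb E(X\mid t)-y,e_1\rangle\ge at^{\alpha-1}$.

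By Markov's inequality, the $i$-th smallest radius is at least $r(i/(2\lambda))^{1/d}$ with probability at least $1/2$. The bias–variance decomposition and Jensen's inequality then bound the regret from below by
$$c\Big(\sum_iw_i(i/\lambda)^{(\alpha-1)/d}\Big)^2+c\sum_iw_i^2(i/\lambda)^{2/d}.$$

Let $k=\lambda^{2(\alpha-2)/(d+2(\alpha-2))}$. If $\sum_{i>k}w_i\ge1/2$, the first term is at least $c(k/\lambda)^{2(\alpha-1)/d}$. Otherwise, by Cauchy–Schwarz and $d\ge3$, the second term is at least
$$c\Big/\sum_{i\le k}(\lambda/i)^{2/d}\ \ge\ c\,(k/\lambda)^{2/d}/k.$$
Both bounds are of the claimed order. ∎

The table lists the exponents $\nu$ in the regret $\lambda^{-\nu}$, for $d\ge3$ and a unique, interior, nondegenerate minimum.

| Objective | Averaging [8, 9] | Theorem 6 |
|---|---|---|
| Quadratic | $1$ | $4$ |
| Quadratic up to $O(\lVert x-y\rVert^\alpha)$ | $\frac{2(\alpha-1)}{d+2(\alpha-2)}$ | $\frac{2(\alpha-1)}{d+(\alpha-2)/2}$ |
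| $C^k$, $k\ge3$ | $\frac4{d+2}$ | $\frac{4(k-1)}{2d+k-2}$ |
| $C^\infty$ | $\frac4{d+2}$ | any $\nu<4$, for $m$ large |

## 4 Conclusion

We have determined, up to constants, the best regret obtainable from one ranked generation. On the sphere it is $\epsilon^2r^2d^2/\lambda^4$ when $\epsilon\ge d^{-1/2}$. It is reached with a population linear in $d$ and no knowledge of $\epsilon$. For objectives of smoothness $\alpha$ it is $\lambda^{-4(\alpha-1)/(2d+\alpha-2)}$, and a weighted average of the best samples reaches it with a selection rate read from the data. On infinitely smooth objectives the exponent can be made arbitrarily close to $4$ in every dimension, whereas fixed weights cannot guarantee more than $4/(d+2)$.

**Further work.** Both methods solve convex programs and so cost more than a plain average. We have not optimized constants or run experiments. The constants of Theorem 6 depend on $d$, and the degree $m$ is an input; choosing it from the ranks remains open. We also do not know whether Theorem 2 is sharp for uniform sampling when $\epsilon<d^{-1/2}$.
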